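# From Detecting Some Significant Predictor to Identifying All of Them: A Factor of Four Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

This article compares two tasks in high-dimensional regression: detecting an active predictor, and identifying all of them. We assume Gaussian errors of known variance, and that each of $p$ predictors is either active or inactive. Suppose that for every set of predictors one can test whether none is active, and whether all are, with error probabilities at most $\varepsilon$. We turn any such tests into a resampled stepwise test (RST). From four replicates of the experiment, RST classifies every predictor correctly with probability at least $1-48\varepsilon(1+\log p)$. The design, the parameter set, and the meaning of "active" are arbitrary, and no sparsity is needed. The factor four cannot be reduced. If up to $m$ predictors may be borderline, the error bound for the others grows in proportion to $m$. When there are no borderline predictors and the active set determines the mean response, the factor $\log p$ can be removed at any sample-size ratio above four.

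KEY WORDS: Exact recovery; Family-wise error rate; Forward stepwise selection; Gaussian isoperimetry; Global testing

## 1. INTRODUCTION

An investigator with many candidate predictors can ask whether any of them is related to the outcome, or which of them are. McKeague and Qian (2015) addressed the first question with their adaptive resampling test (ART), offered as a more powerful substitute for multiple testing. They proposed repeating the test in a forward stepwise manner to find all active predictors, and left open how to handle the dependence between steps. Their rejoinder contrasts the hedgehog, who knows the largest effect, with the fox, whose knowledge ranges over all the coefficients. We ask how far apart these two kinds of knowledge can be.

The calibration of particular statistics is now much better understood. There is theory for max-type tests with growing $p$ (Chernozhukov et al. 2026; Hill 2026), and ART has a conditional version (Tang, Wang, and Barut 2018). Confidence bounds are available for the largest effect (Luedtke and van der Laan 2018; Zrnic and Fithian 2024).

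The intrinsic difficulty of the two tasks has been compared by solving each one for special designs. Detection boundaries are known for orthogonal or weakly correlated predictors (Donoho and Jin 2004; Ingster, Tsybakov, and Verzelen 2010; Arias-Castro, Candès, and Plan 2011) and under equicorrelation (Kotekal and Gao 2021). Recovery thresholds were found by Genovese et al. (2012) and Butucea et al. (2018). For an orthonormal design with unit noise, a single effect is detectable above $\sqrt{2\log p}$, while recovery of an arbitrary active set needs effects twice as large. These calculations do not say whether the ratio stays bounded for other designs and parameter sets.

The general arguments that we know of lose much more. Bonferroni's inequality turns tests with error $\varepsilon$ into a selection rule with error $p\varepsilon$. Closed testing (Marcus, Peritz, and Gabriel 1976) preserves the level, but exponentially many tests must reject before one predictor is selected. Constructions from pairwise tests pay for the number of competing hypotheses (Le Cam 1973; Goldenshluger, Juditsky, and Nemirovski 2015). In group testing, the fraction of arbitrary wrong answers that exact recovery can tolerate shrinks as the active set grows (Cheraghchi 2013).

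We show that the orthogonal ratio is the worst possible among Gaussian mean models, in the following sense. Suppose that every predictor is active or inactive. Suppose also that, for every set $S$, the hypotheses "no predictor in $S$ is active" and "every predictor in $S$ is active" can be tested with errors $o(1/\log p)$. Then the active set can be recovered exactly, with probability tending to one, at half the noise standard deviation. The proof gives a forward stepwise procedure that uses the tests as black boxes and reuses the same data at every step. To our knowledge, no such general comparison with a constant factor has been given before.

The procedure resamples both the predictors and the noise, and both devices have antecedents. Averaging over random subsets is familiar from stability selection (Meinshausen and Bühlmann 2010). Our Lemma A.1 is a standard bound on first-order influences (O'Donnell 2014), close to the one used for bagging by Soloff, Barber, and Willett (2024). The Neyman–Pearson analysis of added Gaussian noise appears in Cohen, Rosenfeld, and Kolter (2019), and Liu, van Handel, and Verdú (2020) smoothed tests to prove converses in information theory. What we add is the stepwise construction and the comparison in Lemma A.2, which produces the constant four.

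Section 2 sets up the two tasks. Section 3 presents RST and the main results, and Section 4 gives examples showing what cannot be improved. Open questions are raised in Section 5. The Appendix contains the proofs of the theorems.

## 2. DETECTION AND IDENTIFICATION

Consider the model

$$
\mathbf Y=\boldsymbol\mu+\sigma\boldsymbol\xi,\qquad \boldsymbol\xi\sim N(\mathbf 0,I_n),\qquad \boldsymbol\mu\in\Theta\subset\mathbb R^n, \tag{1}
$$

where $\sigma$ is known and $\Theta$ is any set. Linear regression, conditionally on the design, has $\boldsymbol\mu=\mathbf X\boldsymbol\beta$. Any constraints on $\boldsymbol\beta$ are allowed, and $p$ may exceed $n$. Replicating the experiment $N$ times is equivalent to replacing $\sigma$ by $\sigma/\sqrt N$, and we use this to define sample size for every real $N>0$.

At each $\boldsymbol\mu$, predictor $k$ has a label $b_k(\boldsymbol\mu)$, which is $0$ (inactive), $1$ (active), or $*$ (borderline). For marginal screening, the labels may record whether the absolute marginal slope is at most $a$, at least $b$, or in between. For variable selection, they may record whether $\beta_k=0$, $|\beta_k|\ge b$, or neither. We assume that at most $m$ predictors are borderline at any $\boldsymbol\mu$, with $m$ known. The case $m=0$ is the usual setting for exact recovery.

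A selection rule assigns $0$ or $1$ to each predictor. It *errs* if it misclassifies any predictor that is not borderline. Its error probability thus bounds the family-wise rates of both false and missed discoveries.

For $v\in\{0,1\}$ and $S\subset\{1,\ldots,p\}$, consider the null hypothesis

$$
H_v(S):\quad b_k(\boldsymbol\mu)=v\ \text{ for all }k\in S .
$$

Thus $H_0(S)$ is the global null of ART, restricted to $S$, and $H_1(S)$ is its mirror image. A test is a function with values in $[0,1]$ giving the probability of rejection.

*Condition D($\varepsilon$).* There are tests $\phi_{v,S}$, with $\phi_{v,\emptyset}=0$, such that for every $\boldsymbol\mu\in\Theta$ and every $S$ containing no borderline predictor,

$$
\begin{aligned}
E_{\boldsymbol\mu}\phi_{v,S}(\mathbf Y)&\le\varepsilon &&\text{if all labels in $S$ equal $v$},\\
E_{\boldsymbol\mu}\phi_{v,S}(\mathbf Y)&\ge1-\varepsilon &&\text{if exactly one label in $S$ equals $1-v$}.
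\end{aligned}
$$

This condition concerns one test at a time. It allows a fraction $\varepsilon$ of the tests to be wrong on a typical dataset, including about $p\varepsilon$ of the tests of single predictors.

Condition D is necessary for identification. Given a selection rule with error probability at most $\varepsilon$, one can reject $H_v(S)$ whenever the rule assigns $1-v$ to a member of $S$. Our subject is the converse.

## 3. RESAMPLED STEPWISE TEST

RST grows a list of inactive predictors and a list of active ones. Each new predictor joins the list that it disturbs less.

Set $(\rho,\eta)=(1/2,0)$ if $m=0$, and $(\rho,\eta)=(1/(20m),1/20)$ if $m\ge1$. For a list $L$ and a predictor $k\notin L$, define

$$
d_v(k,L;\mathbf y)=E_T\big[\phi_{v,T\cup\{k\}}(\mathbf y)-\phi_{v,T}(\mathbf y)\big], \tag{2}
$$

where $T$ contains each member of $L$ independently with probability $\rho$. This is the average increase in rejection caused by adding $k$ to a subsample of the list.

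*RST procedure.* The input is $\mathbf Y'=\boldsymbol\mu+(\sigma/2)\boldsymbol\xi$, the average of four replicates. Let

$$
\mathbf Y^*=\mathbf Y'+(\sqrt3\,\sigma/2)\,\boldsymbol\xi^*, \tag{3}
$$

where $\boldsymbol\xi^*$ is an independent standard normal vector. Then $\mathbf Y^*$ has distribution (1). Write $E^*$ for expectation over $\boldsymbol\xi^*$ alone.

1. Arrange the predictors in a uniformly random order, and start with empty lists $L_0$ and $L_1$.
2. For the next predictor $k$, compute
$$\Psi_v=E^*\big[\{d_v(k,L_v;\mathbf Y^*)-\eta\}_+^2\big],\qquad v=0,1 .$$
3. Add $k$ to the list with the smaller $\Psi_v$, breaking ties arbitrarily. Return to Step 2 until no predictors remain.

The members of $L_1$ are declared active.

**Theorem 1.** Suppose that Condition D($\varepsilon$) holds in model (1). Then for every $\boldsymbol\mu\in\Theta$, RST applied at noise level $\sigma/2$ satisfies

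$$
P_{\boldsymbol\mu}(\text{RST errs})\le C_m\,\varepsilon\,(1+\log p),
$$

where $C_0=48$ and $C_m=260m$ for $m\ge1$.

The two kinds of resampling have separate roles. The test of a true null rarely rejects, so few members of a correct list can have much influence on it. Random ordering then makes the expected score of the $j$th correct entrant of order $\varepsilon/j$, for fixed $m$. The harmonic sum accounts for the factor $\log p$.

This leaves the danger that a predictor also has a small score on the wrong list. Without added noise, that may happen with probability $\varepsilon$ at every step. After the smoothing in (3), the chance that the wrong list wins is at most six times the expected score on the right list.

*Sample sizes.* Let $N_{\rm det}(\varepsilon)$ be the infimum of the sample sizes at which Condition D($\varepsilon$) holds. Let $N_{\rm id}(\delta)$ be the infimum of those at which some selection rule has error probability at most $\delta$ throughout $\Theta$. For $m=0$, Theorem 1 and the necessity of Condition D give

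$$
N_{\rm det}(\delta)\ \le\ N_{\rm id}(\delta)\ \le\ 4\,N_{\rm det}\!\left(\frac{\delta}{48(1+\log p)}\right). \tag{4}
$$

A majority vote over $M$ independent replicates reduces errors of $1/3$ to $e^{-M/18}$. So tests with merely constant error give

$$
N_{\rm id}(\delta)\le C\,N_{\rm det}(1/3)\,\log\{(1+\log p)/\delta\},\qquad \delta\le1/2,
$$

for a universal constant $C$. The multiplier is of order $\log\log p$, whereas Bonferroni's argument gives $\log p$.

*Honest confidence intervals.* Let $\theta_k(\boldsymbol\mu)$ be any real parameters, such as marginal slopes. Call $k$ inactive if $|\theta_k|\le a$ and active if $|\theta_k|\ge b>a$. Suppose that for every $S$ there are intervals for $\max_{k\in S}|\theta_k|$ and for $\min_{k\in S}|\theta_k|$, each with length less than $b-a$ and coverage at least $1-\varepsilon$ throughout $\Theta$.

Reject $H_0(S)$ if the first interval lies above $a$, and reject $H_1(S)$ if the second lies below $b$. These tests satisfy Condition D($\varepsilon$). Consequently, if no selection rule achieves the bound in Theorem 1 at noise level $\sigma/2$, at least one of these intervals cannot exist.

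*Computation.* The expectations in Step 2 can be simulated. Use $B\ge10^4$ draws of $\boldsymbol\xi^*$, and $B$ draws of $T$ for each. This takes $4pB^2$ test evaluations in all and adds at most $18pB^{-1/4}$ to the error bound, as shown in the Appendix. Thus polynomial-time tests yield polynomial-time identification with the same factor four.

*Known effect sizes.* When the labels determine the mean, the dependence on $p$ can be removed entirely. Write $\Phi$ for the standard normal distribution function and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

**Theorem 2.** Suppose that $m=0$, that distinct points of $\Theta$ have distinct label vectors, and that Condition D($\varepsilon$) holds in model (1). Let $R=4(1+3\gamma)$ with $\gamma>0$, and assume that $(1+2\gamma)(1-40\sqrt\varepsilon)\ge1+\gamma$. At noise level $\sigma/\sqrt R$, least squares over $\Theta$ errs with probability at most

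$$
\gamma^{-1}\exp(-2\gamma z_\varepsilon^2).
$$

In this setting, testing errors that tend to zero at any rate imply exact recovery at any fixed sample-size ratio above four.

*Arbitrary error distributions.* The noise resampling and the mirror tests are unnecessary if the bound is allowed to depend on the number of active predictors. The next result applies to any statistical model. This includes random designs with errors that are only uncorrelated with the predictors.

**Theorem 3.** Let the data $\mathbf Y$ follow any family of distributions, with $m=0$, and suppose that the requirements of Condition D($\varepsilon$) hold for $v=0$. Take the predictors in random order. Add $k$ to $L_1$ if $d_0(k,L_0;\mathbf Y)>1/2$, and otherwise to $L_0$. If $s$ predictors are active, this rule errs with probability at most

$$
16\varepsilon(1+\log p)+4\varepsilon s .
$$

## 4. EXAMPLES

The following examples show that the factor four is optimal, and that neither the mirror tests nor the assumption on the noise can simply be dropped from Theorem 1. In each, $m=0$ and $p\to\infty$.

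### 4.1 Orthogonal Predictors

Fix $R<4$ and choose $\gamma>0$ with $R(1+2\gamma)^2<4$. Let $\sigma=1$ and $\Theta=\{0,b\}^p$, where $b=(1+2\gamma)\sqrt{2\log p}$. Predictor $k$ is active when $\mu_k=b$.

Reject $H_0(S)$ if $\max_{k\in S}Y_k>(1+\gamma)\sqrt{2\log p}$, and test $H_1(S)$ in the same way using $b-Y_k$. The bound $\Phi(-x)\le e^{-x^2/2}$ gives Condition D($p^{-\gamma^2}$).

With $R$ replicates and a uniform prior on $\Theta$, the Bayes rule thresholds each coordinate at $b/2$. Its probability of making no error is

$$
\big\{1-\Phi(-\sqrt R\,b/2)\big\}^p=\big\{1-p^{-R(1+2\gamma)^2/4+o(1)}\big\}^p\to0 .
$$

So every rule has worst-case error probability tending to one. Theorems 1 and 2 fail at any ratio below four, even when $\varepsilon$ is a negative power of $p$.

### 4.2 A Single Inactive Predictor

Let $\sigma=1$, $b=(\log p)^{1/4}$, and $\Theta=\{-b\mathbf e_j:1\le j\le p\}$, where the $\mathbf e_j$ are the coordinate vectors. At $-b\mathbf e_j$, all predictors except $j$ are active.

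The hypothesis $H_0(S)$ is always false when $|S|\ge2$, and $H_0(\{k\})$ can be rejected when $Y_k>-b/2$. Hence the requirements for $v=0$ hold with $\varepsilon=\Phi(-b/2)=o(1/\log p)$.

With any fixed number $R$ of replicates, Fano's inequality shows that the worst-case error probability is at least $1-(Rb^2/2+\log2)/\log p\to1$. Tests of $H_0(S)$ alone therefore do not suffice for Theorem 1.

### 4.3 Missing Responses

Suppose that all $2^p$ label vectors are possible. In each replicate, each label is independently missing with probability $\varepsilon=(\log p)^{-2}$ and is otherwise observed exactly. Rejecting $H_v(S)$ when a contrary label is observed gives Condition D($\varepsilon$).

Under the uniform prior, no rule based on $R$ replicates succeeds with probability above $(1-\varepsilon^R/2)^p$. Identification requires $R$ of order at least $\log p/\log\log p$. Thus no constant factor is valid for all statistical models.

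## 5. DISCUSSION

In Gaussian models without borderline predictors, the ability to run single tests on arbitrary sets of predictors is equivalent to the ability to identify all active predictors, in the sense of (4). The equivalence loses a factor four in sample size and a factor of order $\log p$ in error probability. Lower bounds for recovery therefore give lower bounds for some single test. In the other direction, a family of tests yields a selection rule without any further analysis of the design.

This does not say that the one global test of $H_0(\{1,\ldots,p\})$ is as hard as identification. That test can be much easier, for example when many weak effects accumulate. Our comparison concerns the whole family of hypotheses, where predictors outside $S$ contribute nuisance parameters. Those are the hypotheses that a stepwise procedure meets.

We regard RST as a constructive proof. We have not studied it numerically, and the simulation sizes in Section 3 are very conservative.

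Three questions remain open. The first is whether the factor $\log p$ can be removed when the labels do not determine the mean. The second is how far the dependence on $m$ can be weakened, since our bound gives no improvement over Bonferroni when $m$ is comparable to $p$. The third is which non-Gaussian models admit a constant factor. Within the present argument, this comes down to an analogue of Lemma A.2.

## APPENDIX: PROOFS

We use two classical facts.

(G1) For $\psi$ with values in $[0,1]$ and $\tau>0$, let $g(\mathbf y)=E\psi(\mathbf y+\tau\boldsymbol\xi)$. If $g(\mathbf y)\ge\Phi(c)$, then $g(\tilde{\mathbf y})\ge\Phi(c-\|\mathbf y-\tilde{\mathbf y}\|/\tau)$ for every $\tilde{\mathbf y}$. This follows from the Neyman–Pearson lemma.

(G2) If $F$ is closed and $P(\boldsymbol\xi\in F)\ge\Phi(-t)$, then $P\{\operatorname{dist}(\boldsymbol\xi,F)\le r\}\ge\Phi(r-t)$ for all $r\ge0$. This is the Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirel'son 1978).

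Fix the true parameter and an ordering of the predictors. Let $L_v^k$ be the set of predictors that precede $k$ and have true label $v$. For a predictor $k$ with label $v\in\{0,1\}$, put

$$
D_k(\mathbf y)=d_v(k,L_v^k;\mathbf y),\qquad \bar D_k(\mathbf y)=d_{1-v}(k,L_{1-v}^k;\mathbf y).
$$

These functions take values in $[-1,1]$. They depend on the parameter and the ordering, but not on the decisions made by any procedure.

**Lemma A.1.** Under Condition D($\varepsilon$), for any distribution of the data:

(a) for every ordering, $E\bar D_k(\mathbf Y)\ge1-2\varepsilon$;

(b) for $v=0,1$, with the expectation also taken over an independent random ordering,

$$
E\sum_{k:\,b_k=v}D_k(\mathbf Y)^2\le\frac{\varepsilon(1+\log p)}{\rho(1-\rho)} .
$$

*Proof.* Every $T\subset L^k_{1-v}$ satisfies $H_{1-v}(T)$, while $T\cup\{k\}$ has exactly one contrary label. Taking expectations in (2) gives (a).

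For (b), let $A$ be a set of $j$ predictors with label $v$. Let $T$ contain each member of $A$ independently with probability $\rho$. The variables

$$
\chi_k=\frac{1_{k\in T}-\rho}{\sqrt{\rho(1-\rho)}},\qquad k\in A,
$$

are orthonormal, and

$$
E_T[\phi_{v,T}(\mathbf y)\chi_k]=\sqrt{\rho(1-\rho)}\;d_v(k,A\setminus\{k\};\mathbf y).
$$

By Bessel's inequality,

$$
\rho(1-\rho)\sum_{k\in A}d_v(k,A\setminus\{k\};\mathbf y)^2\le E_T\,\phi_{v,T}(\mathbf y)^2\le E_T\,\phi_{v,T}(\mathbf y).
$$

At $\mathbf y=\mathbf Y$, the right side has expectation at most $\varepsilon$.

Now let $A$ consist of the first $j$ predictors with label $v$ in the random ordering. Given $A$, the last of them is uniformly distributed on $A$. Its expected value of $D_k(\mathbf Y)^2$ is therefore at most $\varepsilon/\{j\rho(1-\rho)\}$. Summing over $j\le p$ proves (b). □

**Lemma A.2.** Let $\psi$ and $\bar\psi$ take values in $[0,1]$, with $E\bar\psi(\mathbf Y^*)>7/12$. Then

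$$
P\big\{E^*\psi(\mathbf Y^*)\ge E^*\bar\psi(\mathbf Y^*)\big\}\le6\,E\psi(\mathbf Y^*).
$$

*Proof.* Write $G=E^*\psi(\mathbf Y^*)$ and $\bar G=E^*\bar\psi(\mathbf Y^*)$. Both are continuous functions of $\boldsymbol\xi$. Let $U$ and $V$ be independent standard normal variables.

Suppose that $F=\{G\ge\Phi(c)\}$ has probability at least $\Phi(-t)$. Moving $\boldsymbol\xi$ a distance $r$ moves $\mathbf Y'$ a distance $\sigma r/2$, and the added noise has standard deviation $\sqrt3\sigma/2$. So (G1) gives

$$
G\ge\Phi\{c-\operatorname{dist}(\boldsymbol\xi,F)/\sqrt3\}.
$$

By (G2), the distance is stochastically no larger than $(t-U)_+$. Hence

$$
P\{G\ge\Phi(c)\}\ge\Phi(-t)\quad\Longrightarrow\quad EG\ge E\,\Phi\{c-(t-U)_+/\sqrt3\}. \tag{A.1}
$$

The same implication holds for $1-\bar G$.

We may assume that $P(G\ge\bar G)>0$. Write this probability as $2\Phi(-t)$ with $t\ge0$, and put $c=-t/\sqrt3$. If $G\ge\bar G$, then $G\ge\Phi(c)$ or $\bar G\le\Phi(c)$. One of these two events therefore has probability at least $\Phi(-t)$.

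If it is the second, apply (A.1) to $1-\bar G$ with $-c$ in place of $c$. This gives

$$
\begin{aligned}
1-E\bar G&\ge E\,\Phi\{\min(t,U)/\sqrt3\}\ge E\,\Phi\{\min(0,U)/\sqrt3\}\\
&=\tfrac14+P(\sqrt3V\le U<0)=\tfrac14+\tfrac16=\tfrac5{12},
\end{aligned}
$$

since the last event is a planar cone of angle $60^\circ$. This contradicts $E\bar G>7/12$.

So it is the first, and (A.1) gives

$$
EG\ge P(U\le t,\ \sqrt3V\le U-2t).
$$

The variables $U'=(U-\sqrt3V)/2$ and $V'=(\sqrt3U+V)/2$ are again independent and standard normal. In terms of them, the event is $\{U'\ge t,\ \sqrt3V'\le2t-U'\}$. Because $t\ge0$, it contains

$$
\{U'\ge t,\ \sqrt3V'\le-(U'-t)\}.
$$

The normal tail function is log-concave. Hence, given $U'\ge t$, the excess $U'-t$ is stochastically no larger than the absolute value of a standard normal variable. It follows that

$$
EG\ge\Phi(-t)\,P(\sqrt3V\le-|U|)=\Phi(-t)/3,
$$

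the last event being a cone of angle $120^\circ$. Thus $2\Phi(-t)\le6EG$. □

*Proof of Theorem 1.* We may assume that $\varepsilon\le1/C_m$. Fix the ordering. For each predictor $k$ that is not borderline, put

$$
\psi_k=D_k^2,\qquad \bar\psi_k=(\bar D_k-3\eta)_+^2 .
$$

Suppose that $k$, with label $v$, is the first such predictor to be misclassified. At that step, each list $L_u$ consists of $L_u^k$ and at most $m$ borderline predictors. The subsample $T$ in (2) contains a borderline predictor with some probability $\eta'\le m\rho=\eta$. Given that it contains none, $T$ is distributed as a subsample of $L_u^k$. So for every $\mathbf y$,

$$
d_u(k,L_u;\mathbf y)=(1-\eta')\,d_u(k,L_u^k;\mathbf y)+\eta'e(\mathbf y),\qquad |e(\mathbf y)|\le1 .
$$

However the borderline predictors were assigned, it follows that

$$
\{d_v(k,L_v;\mathbf y)-\eta\}_+^2\le\psi_k(\mathbf y),\qquad
\{d_{1-v}(k,L_{1-v};\mathbf y)-\eta\}_+^2\ge\bar\psi_k(\mathbf y).
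$$

Misclassification requires $\Psi_v\ge\Psi_{1-v}$, and therefore

$$
E^*\psi_k(\mathbf Y^*)\ge E^*\bar\psi_k(\mathbf Y^*). \tag{A.2}
$$

Given the ordering, $\psi_k$ and $\bar\psi_k$ are fixed functions. By Lemma A.1(a) and Jensen's inequality,

$$
E\bar\psi_k(\mathbf Y^*)\ge(1-2\varepsilon-3\eta)^2\ge0.7>7/12 .
$$

Lemma A.2 bounds the probability of (A.2) by $6ED_k(\mathbf Y^*)^2$. Sum over $k$, average over the ordering, and apply Lemma A.1(b) to both labels. The result is

$$
P_{\boldsymbol\mu}(\text{RST errs})\le\frac{12\,\varepsilon(1+\log p)}{\rho(1-\rho)} .
$$

The factor $12/\{\rho(1-\rho)\}$ equals $48$ when $m=0$, and is less than $260m$ when $m\ge1$. □

*Simulation error.* The map $x\mapsto(x-\eta)_+^2$ is 2-Lipschitz on $[-1,1]$. So, given the data and the current lists, each simulated score satisfies $E|\hat\Psi_v-\Psi_v|\le3B^{-1/2}$.

Put $\tau=B^{-1/4}\le0.1$. By Markov's inequality, all $2p$ scores are accurate to within $\tau/2$, except with probability at most $12p\tau$. When they are, a first error at $k$ implies (A.2) with $\psi_k$ replaced by $\psi_k+\tau$.

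Since $0.7/1.1>7/12$, Lemma A.2 applies to $(\psi_k+\tau)/(1+\tau)$ and $\bar\psi_k/(1+\tau)$. The bound for each step rises by at most $6\tau$, so the total increase is at most $18p\tau$.

*Proof of Theorem 2.* Take $\sigma=1$ and fix $\boldsymbol\mu_0\in\Theta$. The assumption implies $\sqrt\varepsilon<1/40$. We first show that if $N\ge2$ points of $\Theta$ lie within distance $r$ of $\boldsymbol\mu_0$, then

$$
(1-40\sqrt\varepsilon)\log N\le r^2/2 . \tag{A.3}
$$

Let $\boldsymbol\mu$ be uniformly distributed on these points. They can be distinguished by the labels of at most $N-1$ predictors, chosen so that each splits a group not yet separated. Retain only these predictors, and put them in random order. Lemma A.1 then holds with $N$ in place of $p$.

Consider predictor $k$, and condition on the *past*, meaning the ordering and the earlier labels. Let $v$ be a most probable value of $b_k$, and let $q\le1/2$ be the probability of the other value. Let $h(q)$ be the corresponding entropy. Put

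$$
F=\{d_v(k,L_v^k;\mathbf Y)>1/2\},\qquad \kappa=\sqrt\varepsilon .
$$

Lemma A.1(a) and Markov's inequality give $P(b_k\ne v,F^c\mid\text{past})\le4\varepsilon q$.

Forecast the event $b_k\ne v$ with probability $1-\kappa$ on $F$, and with probability $\kappa q$ on $F^c$. Conditional entropy is at most the expected logarithmic loss of any forecast. Using $-\log(1-x)\le2x$ for $x\le1/2$, we obtain

$$
\begin{aligned}
H(b_k\mid\mathbf Y,\text{past})&\le P(b_k=v,F\mid\text{past})\log\frac1\kappa+4\kappa q+4\varepsilon q\log\frac1{\kappa q}\\
&\le P(b_k=v,F\mid\text{past})\log\frac1\kappa+10\kappa\,h(q).
\end{aligned}
$$

The second line uses $\kappa\log(1/\kappa)\le1/e$ and $h(q)\ge q\log(1/q)\ge q\log2$.

Average over the past and sum over $k$. By the chain rule, the left sides sum to $H(\boldsymbol\mu\mid\mathbf Y)$, and the terms $h(q)$ sum to $\log N$. The event $\{b_k=v\}\cap F$ implies $D_k(\mathbf Y)>1/2$. By Lemma A.1(b), the probabilities of these events sum to at most $32\varepsilon(1+\log N)$. Therefore

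$$
H(\boldsymbol\mu\mid\mathbf Y)\le32\varepsilon(1+\log N)\log(1/\kappa)+10\kappa\log N\le40\kappa\log N .
$$

The mutual information $\log N-H(\boldsymbol\mu\mid\mathbf Y)$ is at most the average Kullback–Leibler divergence of $N(\boldsymbol\mu,I_n)$ from $N(\boldsymbol\mu_0,I_n)$. This is at most $r^2/2$, which proves (A.3).

Let $0=r_1<r_2\le r_3\le\cdots$ be the distances from $\boldsymbol\mu_0$ to the points of the finite set $\Theta$. By (A.3) and the assumption on $\varepsilon$,

$$
(1+2\gamma)r_i^2/2\ge(1+\gamma)\log i .
$$

Any two points differ in some label $k$, and $\phi_{0,\{k\}}$ separates them with errors at most $\varepsilon$. So (G1) gives $r_i\ge2z_\varepsilon$ for $i\ge2$. The error probability of least squares is at most

$$
\sum_{i\ge2}\Phi(-\sqrt R\,r_i/2)\le\sum_{i\ge2}e^{-(1+3\gamma)r_i^2/2}\le e^{-2\gamma z_\varepsilon^2}\sum_{i\ge2}i^{-1-\gamma}\le\gamma^{-1}e^{-2\gamma z_\varepsilon^2}.\qquad\square
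$$

*Proof of Theorem 3.* Up to the first error, $L_0=L_0^k$. A first error at an inactive predictor requires $D_k(\mathbf Y)>1/2$. By Lemma A.1(b) with $v=0$, these events have total probability at most $16\varepsilon(1+\log p)$.

A first error at an active predictor requires $\bar D_k(\mathbf Y)\le1/2$. By Lemma A.1(a), each of these $s$ events has probability at most $2E\{1-\bar D_k(\mathbf Y)\}\le4\varepsilon$. Both applications of the lemma involve only the tests $\phi_{0,S}$. □

## REFERENCES

Arias-Castro, E., Candès, E. J., and Plan, Y. (2011), "Global Testing Under Sparse Alternatives: ANOVA, Multiple Comparisons and the Higher Criticism," *The Annals of Statistics*, 39, 2533–2556.

Borell, C. (1975), "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207–216.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018), "Variable Selection With Hamming Loss," *The Annals of Statistics*, 46, 1837–1875.

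Cheraghchi, M. (2013), "Noise-Resilient Group Testing: Limitations and Constructions," *Discrete Applied Mathematics*, 161, 81–95.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026), "Sharp High-Dimensional Gaussian Approximations Over Rectangles Without Covariance Restrictions," arXiv:2611.21474.

Cohen, J., Rosenfeld, E., and Kolter, Z. (2019), "Certified Adversarial Robustness via Randomized Smoothing," in *Proceedings of the 36th International Conference on Machine Learning*, pp. 1310–1320.

Donoho, D., and Jin, J. (2004), "Higher Criticism for Detecting Sparse Heterogeneous Mixtures," *The Annals of Statistics*, 32, 962–994.

Genovese, C., Jin, J., Wasserman, L., and Yao, Z. (2012), "A Comparison of the Lasso and Marginal Regression," *Journal of Machine Learning Research*, 13, 2107–2143.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015), "Hypothesis Testing by Convex Optimization," *Electronic Journal of Statistics*, 9, 1645–1712.

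Hill, J. B. (2026), "A High Dimensional Wild Bootstrap Max-Test for Detecting the Presence of Significant Predictors," arXiv:2604.27813.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010), "Detection Boundary in Sparse Regression," *Electronic Journal of Statistics*, 4, 1476–1526.

Kotekal, S., and Gao, C. (2021), "Minimax Rates for Sparse Signal Detection Under Correlation," arXiv:2110.12966.

Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38–53.

Liu, J., van Handel, R., and Verdú, S. (2020), "Second-Order Converses via Reverse Hypercontractivity," *Mathematical Statistics and Learning*, 2, 103–163.

Luedtke, A. R., and van der Laan, M. J. (2018), "Parametric-Rate Inference for One-Sided Differentiable Parameters," *Journal of the American Statistical Association*, 113, 780–788.

Marcus, R., Peritz, E., and Gabriel, K. R. (1976), "On Closed Testing Procedures With Special Reference to Ordered Analysis of Variance," *Biometrika*, 63, 655–660.

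McKeague, I. W., and Qian, M. (2015), "An Adaptive Resampling Test for Detecting the Presence of Significant Predictors" (with discussion and rejoinder), *Journal of the American Statistical Association*, 110, 1422–1462.

Meinshausen, N., and Bühlmann, P. (2010), "Stability Selection" (with discussion), *Journal of the Royal Statistical Society*, Series B, 72, 417–473.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge, UK: Cambridge University Press.

Soloff, J. A., Barber, R. F., and Willett, R. (2024), "Bagging Provides Assumption-Free Stability," *Journal of Machine Learning Research*, 25(131), 1–35.

Sudakov, V. N., and Tsirel'son, B. S. (1978), "Extremal Properties of Half-Spaces for Spherically Invariant Measures," *Journal of Soviet Mathematics*, 9, 9–18.

Tang, Y., Wang, H. J., and Barut, E. (2018), "Testing for the Presence of Significant Covariates Through Conditional Marginal Regression," *Biometrika*, 105, 57–71.

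Zrnic, T., and Fithian, W. (2024), "A Flexible Defense Against the Winner's Curse," arXiv:2411.18569.
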